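# A Short Proof of the Characterization of Local Maxima in a Fractional Formulation for Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasundaram and Butenko showed that the local maxima of a penalized fractional function over the unit cube correspond exactly to the maximal independent sets of a graph. We give a short, self-contained proof that uses only monotonicity and convexity in one variable. It needs no optimality conditions or multipliers, and it exhibits an explicit neighborhood, whose size does not depend on the graph, in which each local maximum is strict. The corresponding statements for the binary neighborhood and for global maxima follow at once.

**Key words:** Global optimization, Local maxima, Maximal independent set, Polynomial fractional programming

## 1. Introduction

A continuous formulation of a discrete problem is especially useful when its local solutions have a combinatorial meaning. For the quadratic program of Motzkin and Straus (1965), local solutions were described by Gibbons et al. (1997). Formulations of the maximum independent set problem over the unit cube appear in (Harant et al., 1999; Abello et al., 2001). Local optima of quadratic formulations over the cube are related to maximal independent sets in (Mahdavi Pajouh et al., 2013; Alkhouri et al., 2025), and Banerjee et al. (2026) relate the local minima of a regularized Ising energy to its one-flip minima.

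Balasundaram and Butenko (2005) introduced a fractional formulation for the independence number. They later added a penalty term and proved that the local maxima of the modified formulation are precisely the indicator vectors of maximal independent sets (Balasundaram and Butenko, 2006, Theorem 6). Their proof, the only one we know of, obtains integrality of local maxima by reference to the arguments of the earlier paper. It then checks regularity, solves the Karush-Kuhn-Tucker (KKT) system, and applies a sufficiency lemma based on strict complementarity. The binary neighborhood is treated by a separate computation.

In this paper we derive these characterizations from one elementary lemma. Viewing the objective as a function of a single coordinate, and using its convexity to force integrality, are ideas taken from the two papers of Balasundaram and Butenko. Improving a point one coordinate at a time is also a familiar device for formulations over the cube. What we add is the observation that the objective is *monotone on the whole range* of a coordinate whenever the neighboring coordinates sum to zero or to at least $2/3$. This one fact replaces the KKT analysis, the sufficiency lemma and the binary computation.

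Section 2 fixes notation, and Section 3 states the formulations and proves the lemma. The main theorem and its consequences are proved in Section 4. Section 5, which is not needed for the main theorem, gives short proofs of the companion results on the original formulation. No outside result on graphs or on nonlinear programming is used.

## 2. Definitions and Notations

Throughout, $G=(V,E)$ is a simple undirected graph on $V=\{1,\dots,n\}$, and $N(k)$ is the set of neighbors of $k$. A vertex set is *independent* if it contains no two adjacent vertices, and *dominating* if every vertex outside it has a neighbor in it. The *maximal* independent sets (with respect to inclusion) are exactly the sets with both properties. The largest size of an independent set is $\alpha(G)$.

We write $\chi_I$ for the indicator vector of $I\subseteq V$ and say that $\chi_I$ *corresponds* to $I$. For $x\in[0,1]^n$ let

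$$s_k(x)=\sum_{j\in N(k)}x_j .$$

A binary vector $x$ corresponds to a maximal independent set if and only if

$$x_k=1\iff s_k(x)=0\qquad\text{for every }k\in V. \tag{1}$$

Indeed, the implication from left to right expresses independence, and its converse expresses domination.

Unless stated otherwise, local maxima are taken relative to $[0,1]^n$. A binary vector is a *local maximum in the binary neighborhood* if flipping any one of its coordinates does not increase the objective.

## 3. Continuous Global Optimization Formulations

The original and the modified formulation maximize, respectively,

$$f(x)=\sum_{i\in V}\frac{x_i}{1+s_i(x)}\qquad\text{and}\qquad g(x)=f(x)-\sum_{\{i,j\}\in E}x_ix_j$$

over $[0,1]^n$. Each edge is counted once, so the penalty equals $\frac12x^TA_Gx$, where $A_G$ is the adjacency matrix. If $I$ is independent, then $f(\chi_I)=g(\chi_I)=|I|$.

**LEMMA 1.** *Fix $x\in[0,1]^n$ and $k\in V$, and put $s=s_k(x)$. For $t\in[0,1]$, let $\varphi_k(t)$ be the value of $g$ at the point obtained from $x$ by replacing $x_k$ with $t$.*

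(a) *If $s=0$, then $\varphi_k$ is strictly increasing.*

(b) *If $s>0$, then $\varphi_k$ is strictly convex.*

(c) *If $s\ge 2/3$, then $\varphi_k$ is strictly decreasing.*

*Proof.* Collecting the terms of $g$ that contain $x_k$ gives

$$\varphi_k(t)=\Big(\frac1{1+s}-s\Big)t+\sum_{i\in N(k)}\frac{x_i}{c_i+t}+C, \tag{2}$$

where $s$, $C$ and $c_i=1+\sum_{j\in N(i)\setminus\{k\}}x_j\ge1$ do not depend on $t$. If $s=0$, all numerators in the sum vanish and $\varphi_k(t)=t+C$. If $s>0$, some numerator is positive, so the sum is strictly convex and decreasing in $t$. If moreover $s\ge2/3$, the coefficient of $t$ is at most $3/5-2/3<0$. □

## 4. Local Maxima

The first sentence of the next statement is Theorem 6 of Balasundaram and Butenko (2006).

**THEOREM 1.** *A point $x\in[0,1]^n$ is a local maximum of $g$ if and only if it corresponds to a maximal independent set. Moreover, if $I$ is a maximal independent set, then $\chi_I$ is the unique maximizer of $g$ over the box*

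$$B_I=\{y\in[0,1]^n:\ y_i\ge 2/3\ \text{ for all } i\in I\}.$$

*Proof.* Let $x$ be a local maximum. Then each $x_k$ is a local maximum of $\varphi_k$ on $[0,1]$. By (a) and (b), $\varphi_k$ has no local maximum in $(0,1)$, so $x$ is binary. Hence each $s_k(x)$ is either $0$ or at least $1$. In the first case $x_k=1$ by (a), and in the second $x_k=0$ by (c). This is condition (1).

Conversely, let $I$ be a maximal independent set and let $y\in B_I$. Lower the coordinates of $y$ outside $I$ to $0$, one at a time. Each $k\notin I$ has a neighbor in $I$, so $s_k\ge2/3$ throughout and (c) applies. Then raise the coordinates in $I$ to $1$, one at a time. Since $I$ is independent, now $s_i=0$ for all $i\in I$ and (a) applies. We arrive at $\chi_I$, and every step that moves the point strictly increases $g$. Thus $g(y)<g(\chi_I)$ unless $y=\chi_I$. Since $B_I$ is a neighborhood of $\chi_I$ in $[0,1]^n$, the point $\chi_I$ is a strict local maximum. □

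**COROLLARY 1.** *The maximum of $g$ over $[0,1]^n$ is $\alpha(G)$, and it is attained exactly at the vectors corresponding to maximum independent sets.*

*Proof.* The maximum is attained by compactness. By Theorem 1, every maximizer has the form $\chi_I$ with $I$ independent, and $g(\chi_I)=|I|$ for every independent set $I$. □

We turn to the binary neighborhood, the subject of Theorem 7 of Balasundaram and Butenko (2006).

**THEOREM 2.** *A binary vector $x$ is a local maximum of $g$ in the binary neighborhood if and only if it corresponds to a maximal independent set.*

*Proof.* Each $s_k(x)$ is an integer. By (a) and (c), the strictly better of the two values of the $k$th coordinate is $1$ if $s_k(x)=0$, and $0$ otherwise. So no flip increases $g$ if and only if (1) holds. □

## 5. Original Formulation

Replacing $g$ by $f$ only removes the term $-st$ from (2) and changes $C$. Parts (a) and (b) of Lemma 1 therefore hold for $f$ as well. The two theorems below contain Theorems 2–5 of Balasundaram and Butenko (2006).

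**THEOREM 3.** *Every local maximum of $f$, over $[0,1]^n$ or in the binary neighborhood, is a binary vector corresponding to a dominating set.*

*Proof.* A local maximum over $[0,1]^n$ is binary by (a) and (b), as in Theorem 1. For either kind of local maximum $x$, part (a) gives $x_k=1$ whenever $s_k(x)=0$, which is domination. □

For maximal independent sets, both kinds of local optimality follow from a single inequality, obtained by splitting the graph into stars.

**THEOREM 4.** *Let $I$ be a maximal independent set, let $y\in[0,1]^n$, and put $\delta=\|y-\chi_I\|_1$. If $\delta\le1$, then $f(y)\le|I|$, and the inequality is strict if $0<\delta<1$. In particular, $\chi_I$ is a strict local maximum of $f$ over $[0,1]^n$ and a local maximum of $f$ in the binary neighborhood.*

*Proof.* For $a,b\in[0,1]$ we have

$$\frac a{1+b}+\frac b{1+a}\le1. \tag{3}$$

This is trivial if $a=b=0$. Otherwise the two terms are at most $a/(a+b)$ and $b/(a+b)$, respectively. The same comparison shows that, when $a>0$ and $b<1$, equality requires $a=1$ and $b=0$.

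Assign each $k\notin I$ to one of its neighbors in $I$. For $i\in I$, let $t_i$ be the sum of $y_k$ over the vertices $k$ assigned to $i$, so that $t_i\le\delta\le1$. We have $s_i(y)\ge t_i$, and $s_k(y)\ge y_i$ for each $k$ assigned to $i$. By (3),

$$f(y)\le\sum_{i\in I}\Big(\frac{y_i}{1+t_i}+\frac{t_i}{1+y_i}\Big)\le|I|.$$

If $\delta<1$, then $y_i>0$ and $t_i<1$ for all $i\in I$. Equality then forces $y_i=1$ and $t_i=0$ for all $i\in I$, that is, $y=\chi_I$. □

**REMARK.** The radius $1$ in Theorem 4 cannot be increased in general. Take the path on vertices $1,2,3$ with middle vertex $2$, and let $I=\{2\}$. For $0<\epsilon\le1$, the point $y=(1,1,\epsilon)$ has $\delta=1+\epsilon$ and

$$f(y)=1+\frac{\epsilon(1+\epsilon)}{2(2+\epsilon)}>|I|.$$

## 6. Conclusion

The correspondence between local maxima of the modified formulation and maximal independent sets follows from the one-variable identity (2). Convexity makes a local maximum binary, and monotonicity then forces condition (1). The same monotonicity leads from every point of $B_I$ up to $\chi_I$, which proves the converse with an explicit neighborhood.
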